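# Sizing Conic Layers: Sharp Bounds for $\ell_p$ Constraints via an Invariance Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of a conic optimization layer depends only on the local curvature of its feasible set, and a small conic program can supply a great deal of curvature. At any one input, a smooth layer with $d$ outputs agrees to first order with a semidefinite layer of order $O(\sqrt d)$. We ask how small the program can be if it must agree at all inputs. We prove an invariance principle: the expected optimal value of a small conic layer, on a cost with independent coordinates, is nearly determined by the coordinate variances. Consequently, for every fixed $p\ne2$, the $\ell_p$ ball requires semidefinite order $\Omega(d)$, improving the previous bound of order $\sqrt d$. We determine the optimal trade-off between size and approximation factor for SOCPs and SDPs. We also show that the optimal self-concordant barrier parameter of the $\ell_p$ ball is $\Theta(1+|1/2-1/p|^3d)$, with absolute constants.

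## 1 Introduction

An optimization layer can usually be written as a conic program in many ways, and the choice governs the cost of both solving and differentiating it. Yang et al. (2026) show that, at a regular solution, the derivative of such a layer sees the cone only through a critical subspace and a curvature matrix. For a semidefinite program (SDP) of order $n$ with a solution of rank $r$, their curvature matrix is $Z^{*\dagger}\otimes S^*+S^*\otimes Z^{*\dagger}$. It has rank $r(n-r)$ on symmetric matrices.

An SDP of order $n$ can therefore be curved in about $n^2/4$ directions at once. This raises a modeling question: can a smooth constraint on $d$ variables be replaced by an SDP of order about $\sqrt d$, or by a few second-order cones? At a single input it can, since an osculating ellipsoid reproduces both the solution and its Jacobian. For the constraint $\|z\|_2\le1$ the replacement works at every input. For $\|z\|_4\le1$, the standard formulation has size proportional to $d$, and neither curvature nor facial structure explains why.

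We show that linear size is necessary. The obstruction comes from how fast curvature can change. A small conic program has a smoothed value function whose curvature varies slowly along most coordinates. Its expected value on a random cost then depends essentially on second moments alone. The value function of an $\ell_p$ layer lacks this property unless $p=2$.

**Contributions.**

- We prove an invariance principle for the optimal value of any layer with a self-concordant barrier. Its error term is optimal up to a constant factor.
- We determine the smallest SDP order, and the smallest number of second-order cones, needed to approximate the $\ell_p$ ball within any given factor. The bounds match up to constants depending on $p$, for every rational $p\neq2$ and for $p=\infty$.
- We determine the corresponding barrier parameter up to absolute constants, simultaneously in $p$, the dimension and the approximation factor. The upper bound uses a new barrier for $p$ near $2$.
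- We show that, among constraints $\sum_i g(z_i)\le d$ with $g$ even and convex, only quadratic ones admit layers of size $o(d)$.

## 2 Related Work

The size of conic representations is studied through the theory of lifts (Gouveia, Parrilo and Thomas, 2013). For rational $p$, the $\ell_p$ ball has a representation with $O_p(d)$ three-dimensional second-order cones (Ben-Tal and Nemirovski, 2001). A $d$-dimensional polytope needs SDP order at least $d+1$ (Gouveia, Robinson and Thomas, 2013), which settles the order of exact representations for $p\in\{1,\infty\}$. Fawzi and Safey El Din (2018) give lower bounds from algebraic degree. Li and Shu (2026) prove optimal bounds for the Euclidean ball. Their bound, of order $\sqrt d$, also covers $\ell_p$ balls, where they remark that it is unlikely to be tight. We know of no earlier bound of larger order for $1<p<\infty$.

For barriers, Nesterov and Nemirovskii (1994) prove the lower bound $d$ for the cube. Hildebrand (2013) gives bounds from cross-ratios, and Zhang et al. (2026) find the optimal parameter of the three-dimensional power cone. The closest result is due to Bubeck et al. (2018), who show that every *symmetric* barrier on the $\ell_p$ ball, $p\neq 2$, has parameter $\Omega(d)$ up to logarithmic factors. The barrier induced by an arbitrary lift need not be symmetric, and averaging it does not preserve the self-concordance constant. We remove the symmetry assumption and the logarithms, allow approximation, and find the dependence on $p$.

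Our comparison follows the replacement method of Lindeberg (1922), applied to a smoothed maximum as in Chatterjee (2005). We interpolate through mixtures of product measures, as in Knowles and Yin (2017). Related universality results concern particular SDPs (Montanari and Sen, 2016), positive spectrahedra (Arunachalam and Yao, 2022) and sums of random matrices (Brailovskaya and van Handel, 2024). Our principle needs no regularity of the constraint matrices and allows auxiliary variables, which is why it yields lower bounds for lifts.

## 3 Preliminaries

A *body* is a compact convex set with nonempty interior. For a body $K\subset\mathbb R^d$, we study the layer and value function
$$
z^*(c)\in\arg\max_{z\in K}\ \langle c,z\rangle,\qquad h_K(c)=\max_{z\in K}\ \langle c,z\rangle .
$$
The solution map determines $h_K$, and hence $K$. Reproducing the layer thus amounts to representing its feasible set.

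### 3.1 Conic Representations

A *representation* of $K$ over a cone $\mathcal K$ is an identity $K=\pi(\mathcal K\cap L)$, where $L$ is an affine subspace and $\pi$ is an affine map. It is an *SDP of order $n$* if $\mathcal K=\mathbb S^n_+$. It is an *SOCP with $k$ cones* if $\mathcal K$ is a product of $k$ second-order cones of arbitrary dimensions. A scalar inequality counts as one cone.

### 3.2 Self-Concordant Barriers

A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies, along every line,
$$
|F'''|\le2(F'')^{3/2},\qquad (F')^2\le\nu F''.
$$
We use the following results of Nesterov and Nemirovskii (1994, Chapters 2 and 5).

- **(F1)** Barriers restrict to affine subspaces that meet the interior, and parameters add when barriers are added. A Euclidean ball, a second-order cone and $\mathbb S^n_+$ have barriers with parameters $1$, $2$ and $n$.
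- **(F2)** Every barrier for a body has $\nu\ge1$. Every body in $\mathbb R^d$ has an $O(d)$-barrier.
- **(F3)** If $z\in\operatorname{int}K$ and $y\in K$, then $\langle\nabla F(z),y-z\rangle\le\nu$.
- **(F4)** For a body $K$, the conjugate $\Phi(c)=\max_z\{\langle c,z\rangle-F(z)\}$ is $C^3$ on $\mathbb R^d$ with positive definite Hessian. It satisfies $\nabla\Phi=(\nabla F)^{-1}$, and $|\Phi'''|\le2(\Phi'')^{3/2}$ along every line.
- **(F5)** If a body has a $\nu$-barrier, then the cone over it has a logarithmically homogeneous $O(\nu)$-barrier, and so does the dual of that cone.

Let $\vartheta(K)$ be the infimum of all $\nu$ such that $K$ is a Hausdorff limit of bodies with $\nu$-barriers. A lower bound on $\vartheta(K)$ applies in particular to every barrier for $K$. Allowing limits accommodates unbounded auxiliary variables.

**Lemma 3.1.** *There is an absolute constant $C$ with the following properties.*

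1. *If a body $K$ has a $\nu$-barrier and $0\in\operatorname{int}K$, then its polar $K^\circ$ has a $C\nu$-barrier. Its intersection with a Euclidean ball centered at $0$ has a $(\nu+1)$-barrier. The same bounds hold for $\vartheta$.*
2. *The image of a body with a $\nu$-barrier under a surjective affine map has a $C\nu$-barrier.*
3. *If a body $K$ is represented by an SDP of order $n$, or by an SOCP with $n$ cones, then $\vartheta(K)\le Cn$.*

The proof is in Appendix A.

### 3.3 Notation

We write $|\cdot|$ for the Euclidean norm and $B_p$ for the unit ball of $\ell_p^d$. We set
$$
\kappa=\Bigl|\frac12-\frac1p\Bigr|,\qquad \frac1p+\frac1q=1 .
$$
The exponents $p$ and $q$ give the same $\kappa$. For $D\ge1$, a body $K$ is a *$D$-approximation* of $B_p$ if $B_p\subseteq K\subseteq DB_p$. Implied constants are absolute unless a subscript indicates otherwise.

## 4 An Invariance Principle for Conic Layers

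Our main tool compares the value of one layer on two input distributions. It assumes no symmetry of the feasible set or of its representation. The proof is in Appendix B.

> **Theorem 4.1.** Let $K\subseteq RB_2$ be a body in $\mathbb R^d$. Let $\xi$ and $\xi'$ be random vectors, each with independent, centered coordinates taking values in $[-1,1]$. Suppose that $\mathbb E\xi_i^2=\mathbb E\xi_i'^2=v_i$ for every $i$, and that $V=\sum_iv_i>0$. Then
> $$
> \bigl|\mathbb E\,h_K(\xi)-\mathbb E\,h_K(\xi')\bigr|\ \le\ 16\,R\sqrt V\,\Bigl(\frac{\vartheta(K)}{V}\Bigr)^{1/3}.
> $$

Both expectations lie in $[0,R\sqrt V]$. The theorem says that they agree on this scale when the layer is small relative to the total variance.

The proof replaces $h_K$ by the conjugate $\Phi$ of a barrier. Because $\nabla\Phi$ stays inside $K$, the curvature of $\Phi$ is small along most coordinates. Self-concordance makes the third derivative smaller still, so $\Phi$ is nearly quadratic along those coordinates. The expectation of a quadratic depends only on two moments.

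**Remarks.**

(*i*) No first-order test at a single input can detect this restriction. Suppose $z^*$ is differentiable at $c_0\ne0$, with Jacobian $J$. Then $J\succeq0$ and $Jc_0=0$. Consider the possibly flat ellipsoid with value function
$$
c\mapsto\bigl\langle c,\ z^*(c_0)-c_0/|c_0|^2\bigr\rangle+\sqrt{c^T\bigl(J+c_0c_0^T/|c_0|^4\bigr)c}\,.
$$
It has the same solution and Jacobian at $c_0$. It needs one second-order cone, or an SDP of order $2\lceil\sqrt d\rceil$ by the Schur complement construction of Section 5.4.

(*ii*) The theorem depends on the cone only through a barrier. It therefore also covers exponential, power and hyperbolicity cones.

(*iii*) The exponent $1/3$ is optimal, as shown in Section 5.2.

## 5 Applications to Barriers, SOCP, SDP, and NLP

Theorem 5.1 collects the results for $\ell_p$ constraints. Section 5.1 proves the lower bounds, and Sections 5.2–5.4 give matching constructions. Section 5.5 treats general separable constraints.

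> **Theorem 5.1.** Let $1\le p\le\infty$ with $p\ne2$, and let $d\ge1$ and $D\ge1$. The smallest size of a $D$-approximation of $B_p\subset\mathbb R^d$ is given in the following table.
>
> | Measure of size | Smallest value | Range of $p$ |
> |---|---|---|
> | Barrier parameter | $\Theta\bigl(1+\kappa^3\,d\,D^{-1/\kappa}\bigr)$ | all |
> | Number of SOCP cones | $\Theta_p\bigl(1+d\,D^{-1/\kappa}\bigr)$ | rational or $\infty$ |
> | SDP order | $\Theta_p\bigl(\sqrt d+d\,D^{-1/\kappa}\bigr)$ | rational or $\infty$ |
>
> The lower bounds in the last two rows also hold for irrational $p$.

At $D=1$, the SDP order of $B_p$ is $\Theta_p(d)$ for every rational $p\ne2$, compared with $\Theta(\sqrt d)$ at $p=2$. The optimal barrier parameter of $B_p$ is $\Theta(1+\kappa^3d)$. It stays bounded exactly when $\kappa=O(d^{-1/3})$.

### 5.1 Lower Bounds

**Lemma 5.1.** *If $2<p\le\infty$ and $K$ is a $D$-approximation of $B_p$, then $\vartheta(K)\ge2^{-15}\kappa^3\,d\,D^{-1/\kappa}$.*

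*Proof.* Put $R=d^\kappa$ and $K'=K\cap RB_2$. Since $B_p\subseteq RB_2$, the body $K'$ is still a $D$-approximation. By Lemma 3.1 and (F2), $\vartheta(K')\le2\vartheta(K)$.

Fix $\eta\in(0,1]$. Let the coordinates of $\xi$ be $\pm\sqrt\eta$ with equal probability. Let those of $\xi'$ be $\pm1$ with probability $\eta/2$ each, and $0$ otherwise. Then $V=\eta d$. Since $1/q=1/2+\kappa$,
$$
h_{K'}(\xi)\ge\|\xi\|_q=\sqrt\eta\,d^{1/q}=R\sqrt V.
$$
By Jensen's inequality,
$$
\mathbb E\,h_{K'}(\xi')\le D\,\mathbb E\|\xi'\|_q\le D(\eta d)^{1/q}=D\eta^\kappa R\sqrt V .
$$
Theorem 4.1 now gives
$$
1-D\eta^\kappa\le16\Bigl(\frac{2\vartheta(K)}{\eta d}\Bigr)^{1/3}.
$$
Choose $\eta=D^{-1/\kappa}/4$. The left side becomes $1-4^{-\kappa}$, which is at least $\kappa$ on $[0,1/2]$ by concavity. Cubing proves the claim. ∎

If $p<2$ and $K$ is a $D$-approximation of $B_p$, then $DK^\circ$ is a $D$-approximation of $B_q$. Lemma 3.1(1) therefore extends the bound to $p<2$, with a different absolute constant.

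Together with (F2), this proves the lower bound in the first row of Theorem 5.1. Lemma 3.1(3) transfers it to the other rows. The additional term $\sqrt d$ comes from the dimension count $n(n+1)/2\ge d$.

**Remark.** The same computation bounds average performance. Let $p>2$, let $K\subseteq B_p$ be any body, and let $c$ be a uniformly random sign vector. For every $\eta\in(0,1]$,
$$
\frac{\mathbb E\,h_K(c)}{\mathbb E\,h_{B_p}(c)}\le\eta^\kappa+16\Bigl(\frac{\vartheta(K)}{\eta d}\Bigr)^{1/3}.
$$
Thus a layer of size $o(d)$ whose outputs obey the $\ell_p$ constraint attains a vanishing fraction of the optimal value on these inputs.

### 5.2 Barriers

All three upper bounds use the same body. Let $b=\lfloor D^{1/\kappa}\rfloor$. Split $z\in\mathbb R^d$ into blocks $z_1,\dots,z_m$ of length at most $b$, where
$$
m=\lceil d/b\rceil\le1+2dD^{-1/\kappa}.
$$
Define
$$
K_0=\bigl\{z:\ \|(|z_1|,\dots,|z_m|)\|_p\le1\bigr\}.
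$$
On each block, the ratio of the larger of the $\ell_2$ and $\ell_p$ norms to the smaller is at most $b^\kappa\le D$. Hence a multiple of $K_0$ is a $D$-approximation of $B_p$.

**Lemma 5.2.** *There is an absolute $\epsilon_0>0$ such that, for $p=2+\epsilon$ with $0<\epsilon\le\epsilon_0$, the body $K_0$ has an $O(1+\epsilon^3m)$-barrier.*

Appendix C.1 constructs this barrier by smoothing $|z_j|^p$ at a scale that shrinks as $z$ approaches the boundary. In this range $\kappa$ is comparable to $\epsilon$, so the lemma gives the required bound.

For $p>2+\epsilon_0$, the number $\kappa$ is bounded below, and an $O(m)$-barrier suffices. The body $K_0$ is a projection of
$$
\bigl\{(z,r):\ |z_j|\le r_j\ \text{ for all } j,\quad\|r\|_p\le1\bigr\}. \tag{1}
$$
This body has an $O(m)$-barrier by (F1) and (F2), and Lemma 3.1(2) applies. The case $p<2$ follows by polarity.

**Remark.** Take $K=B_p$ with $p>2$ and $\kappa\ge d^{-1/3}$, and use the distributions of Lemma 5.1 with $\eta=1/4$. Their expected values differ by at least $\kappa R\sqrt V$, while $\vartheta(K)/V=O(\kappa^3)$. So Theorem 4.1 is attained up to a constant factor.

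### 5.3 Second-Order Cone Programs

For rational $p\ge1$ or $p=\infty$, the unit ball of $\ell_p^m$ is represented by $O_p(m)$ second-order cones of dimension at most three (Ben-Tal and Nemirovski, 2001, Lecture 3). Formulation (1) therefore uses $O_p(m)$ cones, which proves the second row.

### 5.4 Semidefinite Programs

Let $a=\lceil\sqrt d\rceil$. Cut each block $z_j$ into columns of length $a$, padding with zeros. This produces a matrix $M$ with $a$ rows and at most $m+\sqrt d$ columns. Impose
$$
\begin{bmatrix}W&M\\ M^T&Y\end{bmatrix}\succeq0 .
$$

For $p>2$, set $W=I$, so that the constraint reads $Y\succeq M^TM$. Let $y_j$ be the sum of the diagonal entries of $Y$ belonging to block $j$, and require $\|y\|_{p/2}\le1$. We have $y_j\ge|z_j|^2$, with equality at $Y=M^TM$. The feasible $z$ therefore form $K_0$.

For $p<2$, let $Y$ be diagonal, with a common entry $y_j$ on the columns of block $j$. Require $\operatorname{tr}W\le1$ and $\|y\|_{p/(2-p)}\le1$. For given $y\ge0$, a suitable $W$ exists exactly when $\sum_j|z_j|^2/y_j\le1$, with $0/0=0$. Hölder's inequality then gives $z\in K_0$. Conversely, every $z\in K_0$ is feasible with $y_j=|z_j|^{2-p}$.

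In both cases the constraint on $y$ needs $O_p(m)$ blocks of order at most two. The total order is $O_p(m+\sqrt d)$, which completes the proof of Theorem 5.1.

### 5.5 Separable Nonlinear Programs

Homogeneity of the constraint is not needed for a linear lower bound.

> **Theorem 5.2.** Let $g:\mathbb R\to\mathbb R$ be even, convex and not identically zero, with $g(0)=0$. Let $K_d=\{z\in\mathbb R^d:\sum_ig(z_i)\le d\}$. If $g$ is not a multiple of $x^2$, then $\vartheta(K_d)=\Theta_g(d)$. In that case every SOCP or SDP representing $K_d$ has size $\Omega_g(d)$.

This includes Huber and elastic-net constraints. The proof is in Appendix C.2.

## 6 Conclusion

A conic layer of size $o(d)$ can match the solution and Jacobian of a smooth layer at one input. It cannot reproduce a fixed non-Euclidean $\ell_p$ constraint, even within a constant factor. The invariance principle behind this result also gives the sharp order of the barrier parameter of $\ell_p$ balls.

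Our model has fixed constraints and a linear cost, so layers whose constraints depend on the input are outside its scope. The SOCP and SDP bounds are sharp for fixed $p$, but their dependence on $p$ as $p\to2$ remains open. We have not tested the barrier of Lemma 5.2 numerically.

## A Proof of Lemma 3.1

(1) The dual of the cone over $K$ is $\{(c,s):s\ge h_K(-c)\}$. Its section at $s=1$ is $-K^\circ$, so (F5) and (F1) give a barrier for the polar. The statement about intersections follows from (F1). Both operations are Hausdorff continuous at bodies with $0$ in their interior, so the bounds pass to $\vartheta$.

(2) Let $Q$ be the body and $\pi$ the map. After translations, $0\in\operatorname{int}Q$ and $\pi$ is linear. Then $\pi(Q)^\circ=\{c:\pi^Tc\in Q^\circ\}$ is linearly isomorphic to a section of $Q^\circ$ through $0$. Apply part (1), then (F1), then part (1) again.

(3) Write $K=\pi(Q)$ with $Q=\mathcal K\cap L$. Replace $\mathcal K$ by its smallest face containing $Q$. This face is a cone of the same kind and of no larger size, and $L$ meets its relative interior.

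Let $Q_\rho$ be the intersection of $Q$ with a ball of radius $\rho$ about a relative interior point. By (F1), $Q_\rho$ is a body in the affine hull of $Q$ with a $(2n+1)$-barrier. By part (2), $\pi(Q_\rho)$ has an $O(n)$-barrier. These bodies increase to the compact set $K$ as $\rho\to\infty$, so they converge to it in the Hausdorff metric. ∎

## B Proof of Theorem 4.1

We first bound the effect of replacing one coordinate.

**Lemma B.1.** *Let $\phi\in C^3(\mathbb R)$ satisfy $\phi''>0$ and $|\phi'''|\le2(\phi'')^{3/2}$. Let $X_0,X_1$ be centered random variables in $[-1,1]$ with the same variance $v$. For $0<t<1$, put*
$$
N=(1-t)\,\mathbb E\phi'(X_0)^2+t\,\mathbb E\phi'(X_1)^2,\qquad\bar t=\min(t,1-t).
$$
*Then*
$$
|\mathbb E\phi(X_1)-\mathbb E\phi(X_0)|\le\sqrt{6/\bar t}\ \,v^{1/4}N^{3/4}.
$$

*Proof.* We may assume $v>0$. Put $a=\sqrt{\phi''(0)}$ and $\psi(s)=\phi(s)-\phi(0)-s\phi'(0)$. Since the variables are centered, the quantity to be bounded is $\Delta=|\mathbb E\psi(X_1)-\mathbb E\psi(X_0)|$.

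The function $(\phi'')^{-1/2}$ is $1$-Lipschitz. Hence
$$
\frac{a^2}{(1+a|s|)^2}\le\phi''(s)\le\frac{a^2}{(1-a|s|)^2}, \tag{2}
$$
where the lower bound holds for all $s$ and the upper bound holds for $a|s|<1$.

Integrating the lower bound gives $s\psi'(s)\ge a^2s^2/(1+a)$ on $[-1,1]$. For $X\in\{X_0,X_1\}$, centering and Cauchy–Schwarz then give
$$
\frac{a^2v}{1+a}\le\mathbb E[X\psi'(X)]=\mathbb E[X\phi'(X)]\le\sqrt{v\,\mathbb E\phi'(X)^2}. \tag{3}
$$
Squaring and averaging over the two variables yields
$$
\frac{a^2}{1+a}\le\sqrt{N/v}. \tag{4}
$$

*Case $a\le1/2$.* Let $|s|\le1$ and $u=a|s|$. Integrating (2) twice gives
$$
\frac{u^2}2-\frac{u^3}3\le u-\log(1+u)\le\psi(s)\le-u-\log(1-u)\le\frac{u^2}2+\frac{2u^3}3 .
$$
The quadratic terms have equal expectations under $X_0$ and $X_1$, and $\mathbb E|X|^3\le v$. Thus $\Delta\le a^3v$. By (4), $a^2\le\frac32\sqrt{N/v}$. Therefore $\Delta\le(3/2)^{3/2}v^{1/4}N^{3/4}$, which suffices.

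*Case $a>1/2$.* By convexity, $0\le\psi(s)\le s\psi'(s)$. Also $\mathbb E\phi'(X)^2\le N/\bar t$ for both variables. By (3), both expectations $\mathbb E\psi(X)$ lie in $[0,\sqrt{vN/\bar t}\,]$, so $\Delta\le\sqrt{vN/\bar t}$. In this case (4) gives $v\le36N$. Hence $\sqrt{vN}\le\sqrt6\,v^{1/4}N^{3/4}$, as required. ∎

*Proof of Theorem 4.1.* Value functions and radii are continuous in the Hausdorff metric. It therefore suffices to prove the bound with $\nu$ in place of $\vartheta(K)$ when $K$ has a $\nu$-barrier $F$. Let $\Phi$ be the conjugate of $F$. By (F4), $\nabla\Phi$ takes values in $K$, so $|\nabla\Phi|\le R$.

**Comparing the smoothed values.** Fix $\sigma>0$. Let $\zeta^t$ have independent coordinates, where $\zeta^t_i$ follows the law of $\xi_i$ with probability $t$ and the law of $\xi'_i$ otherwise. Define the random function
$$
\phi_i(s)=\Phi\bigl(\sigma(\zeta^t_1,\dots,\zeta^t_{i-1},s,\zeta^t_{i+1},\dots,\zeta^t_d)\bigr).
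$$
Take $\xi$ and $\xi'$ independent of $\zeta^t$. The law of each coordinate of $\zeta^t$ is affine in $t$, so the product rule gives
$$
\frac{d}{dt}\,\mathbb E\Phi(\sigma\zeta^t)=\sum_i\mathbb E\bigl[\phi_i(\xi_i)-\phi_i(\xi'_i)\bigr].
$$

Condition on the coordinates of $\zeta^t$ other than $i$. By (F4), Lemma B.1 applies to $\phi_i$. Its quantity $N$ is
$$
N_i=\sigma^2\,\mathbb E\bigl[(\partial_i\Phi)(\sigma\zeta^t)^2\ \big|\ (\zeta^t_j)_{j\ne i}\bigr].
$$
These quantities satisfy $\sum_i\mathbb EN_i=\sigma^2\,\mathbb E|\nabla\Phi(\sigma\zeta^t)|^2\le\sigma^2R^2$. By the inequalities of Jensen and Hölder,
$$
\Bigl|\frac{d}{dt}\,\mathbb E\Phi(\sigma\zeta^t)\Bigr|\le\sqrt{6/\bar t}\,\sum_iv_i^{1/4}(\mathbb EN_i)^{3/4}\le\sqrt{6/\bar t}\ V^{1/4}(\sigma R)^{3/2}.
$$
Since $\int_0^1\sqrt{6/\bar t}\,dt=4\sqrt3<7$, we obtain
$$
\bigl|\mathbb E\Phi(\sigma\xi)-\mathbb E\Phi(\sigma\xi')\bigr|\le7\,\bigl(\sigma RV^{1/6}\bigr)^{3/2}. \tag{5}
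$$

**Removing the smoothing.** For $\theta>0$, the point $z=\nabla\Phi(\theta c)$ satisfies $\nabla F(z)=\theta c$. By (F3),
$$
h_K(c)-\frac\nu\theta\le\langle c,z\rangle=\frac{d}{d\theta}\Phi(\theta c)\le h_K(c).
$$
Integrating over $[\sigma,2\sigma]$ gives
$$
0\le\sigma h_K(c)-\bigl[\Phi(2\sigma c)-\Phi(\sigma c)\bigr]\le\nu\log2 .
$$
Apply (5) at $\sigma$ and at $2\sigma$. Since $7(1+2^{3/2})<27$,
$$
\sigma\,\bigl|\mathbb Eh_K(\xi)-\mathbb Eh_K(\xi')\bigr|\le\nu\log2+27\bigl(\sigma RV^{1/6}\bigr)^{3/2}.
$$
Choose $\sigma$ so that $\sigma RV^{1/6}=\nu^{2/3}/9$. The right side becomes $(1+\log2)\nu$. Dividing by $\sigma$ gives the bound $9(1+\log2)\,\nu^{1/3}RV^{1/6}$, and $9(1+\log2)<16$. ∎

## C Details for the Applications (Section 5)

### C.1 The Barrier for $p$ near 2 (Section 5.2)

*Proof of Lemma 5.2.* Let $p=2+\epsilon$ with $0<\epsilon\le\epsilon_0\le1$.

**A smoothed power.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1,\infty)$. For a vector $s$ of any length and $\tau>-1$, define
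$$
w(s)=|s|^2+\chi(|s|^2)\bigl(|s|^p-|s|^2\bigr),\qquad U(s,\tau)=w\bigl((1+\tau)^{1/p}s\bigr).
$$
The function $w$ is smooth, and $\bigl|w(s)-|s|^p\bigr|\le1$ everywhere.

Fix a direction $y$, and put $u=\max(1,|s|)^{p/2-1}|y|$. Let the subscript $y$ denote differentiation in $s$ along $y$. We claim that, for small enough $\epsilon_0$, there is an absolute constant $A\ge1$ such that at $(s,0)$
$$
\begin{gathered}
U_{yy}\ge u^2,\qquad|U_{yy\tau}|\le Au^2,\qquad|U_{yyy}|\le A\epsilon u^3,\\
|U_{y\tau}-U_y|,\ |U_{y\tau\tau}|\le A\epsilon u,\qquad|U_{\tau\tau}|,\ |U_{\tau\tau\tau}|\le A\epsilon .
\end{gathered} \tag{6}
$$

If $|s|>1$, then $U=(1+\tau)|s|^p$ near $(s,0)$. All quantities in the second line of (6) vanish, and $U_{yy}=U_{yy\tau}\in[pu^2,\,p(p-1)u^2]$. Moreover,
$$
U_{yyy}=p\epsilon\bigl(3|s|^{p-4}\langle s,y\rangle|y|^2+(p-4)|s|^{p-6}\langle s,y\rangle^3\bigr).
$$
This is $O(\epsilon|s|^{p-3}|y|^3)$, and $|s|^{p-3}|y|^3\le u^3$.

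If $|s|\le1$, then $u=|y|$. The function $x\mapsto\chi(x)(x^{p/2}-x)$ and its first three derivatives are $O(\epsilon)$ on $[0,1]$. The same holds for $(1+\tau)^{2/p}-(1+\tau)$ at $\tau=0$. By the chain rule, the derivatives of $U-(1+\tau)|s|^2$ of order at most three have multilinear norm $O(\epsilon)$ at $(s,0)$, independently of the length of $s$. For the function $(1+\tau)|s|^2$, the $yy$ and $yy\tau$ derivatives equal $2u^2$, and all other quantities in (6) vanish. This proves (6).

**The barrier.** Put $\beta=1+2A\epsilon^3m$. For $z\in\operatorname{int}K_0$, define
$$
G(z,\lambda)=\epsilon^2\Bigl(\sum_{j=1}^mw(\lambda^{1/p}z_j)-\lambda\Bigr)+\beta\log\lambda,\qquad F(z)=\max_{\lambda>0}G(z,\lambda).
$$

Fix a point $(z,\lambda)$ and a direction $\delta$, and let $\Gamma(\theta,\tau)=G(z+\theta\delta,\lambda(1+\tau))$. Apply (6) to block $j$ with $s=\lambda^{1/p}z_j$ and $y=\lambda^{1/p}\delta_j$, and write $u_j$ for the corresponding value of $u$. Define $S\ge0$ by $S^2=\epsilon^2\sum_ju_j^2$. Then
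$$
\epsilon^3\sum_ju_j^3\le S^3,\qquad\epsilon^3\sum_ju_j\le\epsilon^2\sqrt m\,S\le\sqrt\beta\,S .
$$
Summing (6) over the blocks gives, at $(\theta,\tau)=(0,0)$,
$$
\begin{gathered}
\Gamma_{\theta\theta}\ge S^2,\qquad|\Gamma_{\theta\theta\tau}|\le AS^2,\qquad|\Gamma_{\theta\theta\theta}|\le AS^3,\\
|\Gamma_{\theta\tau}-\Gamma_\theta|,\ |\Gamma_{\theta\tau\tau}|\le A\sqrt\beta\,S,\qquad\frac\beta2\le-\Gamma_{\tau\tau}\le2\beta,\qquad|\Gamma_{\tau\tau\tau}|\le3\beta .
\end{gathered} \tag{7}
$$

In particular, $G_{\lambda\lambda}<0$ everywhere. Also, $G$ differs by at most $m$ from
$$
-\epsilon^2\lambda\Bigl(1-\sum_j|z_j|^p\Bigr)+\beta\log\lambda .
$$
Hence the maximum defining $F$ is attained at a unique $\lambda(z)$, which is smooth by the implicit function theorem. The same comparison shows that $F$ differs from $-\beta\log(1-\sum_j|z_j|^p)$ by a bounded function. Thus $F$ tends to infinity at the boundary.

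**The derivative bounds.** Take $\lambda=\lambda(z)$. Write $\lambda(z+\theta\delta)=\lambda(1+\tau(\theta))$ and $\dot\tau=\tau'(0)$. Optimality in $\lambda$ gives $\Gamma_\tau=0$ and $\Gamma_{\theta\tau}+\dot\tau\,\Gamma_{\tau\tau}=0$ at the origin.

When we differentiate $F(z+\theta\delta)=\Gamma(\theta,\tau(\theta))$ at $\theta=0$, these identities cancel every term containing $\tau''$ or $\tau'''$. What remains is
$$
\begin{aligned}
F'&=\Gamma_\theta,\\
F''&=\Gamma_{\theta\theta}-\dot\tau^2\,\Gamma_{\tau\tau},\\
F'''&=\Gamma_{\theta\theta\theta}+3\dot\tau\,\Gamma_{\theta\theta\tau}+3\dot\tau^2\,\Gamma_{\theta\tau\tau}+\dot\tau^3\,\Gamma_{\tau\tau\tau}.
\end{aligned}
$$
Put $T=\sqrt\beta\,|\dot\tau|$. By (7) and $\beta\ge1$,
$$
\begin{aligned}
F''&\ge S^2+T^2/2,\\
|F'''|&\le AS^3+3ATS^2+3AT^2S+3T^3,\\
|F'|&\le|\dot\tau\,\Gamma_{\tau\tau}|+|\Gamma_{\theta\tau}-\Gamma_\theta|\le\sqrt\beta\,(2T+AS).
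\end{aligned}
$$
So $F$ is convex, and there is an absolute constant $C$ with $|F'''|\le C(F'')^{3/2}$ and $(F')^2\le C\beta F''$. The function $(C^2/4)F$ is therefore an $O(\beta)$-barrier. ∎

### C.2 Separable Constraints (Section 5.5)

*Proof of Theorem 5.2.* The upper bound is (F2). Since $\vartheta\ge1$, it remains to show that $\liminf_d\vartheta(K_d)/d=0$ forces $g$ to be quadratic.

Let $r>0$ be the unique number with $g(r)=1$. Put $K_d'=K_d\cap2r\sqrt d\,B_2$, so that $\vartheta(K'_d)\le\vartheta(K_d)+1$. Consider
$$
\mathcal B=\Bigl\{X\in L_2[0,1]:\ \int g(X)\le1,\ \ \|X\|_2\le2r\Bigr\}.
$$
This set is convex, and it is closed by Fatou's lemma. Its support function $H$ is $2r$-Lipschitz. For a step function $Y$, the value $H(Y)$ depends only on the distribution of $|Y|$.

For $c\in\mathbb R^d$, let $Y_c$ take the value $c_i$ on the $i$-th of $d$ equal intervals. Averaging over these intervals preserves $\mathcal B$, by Jensen's inequality. Consequently,
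$$
H(Y_c)=h_{K'_d}(c)/d .
$$

Let $Y,Y'$ be nonzero step functions bounded by $1$ in absolute value, with $\|Y\|_2=\|Y'\|_2$. Let $\xi$ have independent symmetric coordinates with $|\xi_i|$ distributed as $|Y|$, and define $\xi'$ from $Y'$ in the same way. Theorem 4.1, with $R=2r\sqrt d$ and $V\le d$, gives
$$
\bigl|\mathbb EH(Y_\xi)-\mathbb EH(Y_{\xi'})\bigr|\le32r\Bigl(\frac{\vartheta(K_d)+1}{d}\Bigr)^{1/3}.
$$
By the law of large numbers, the decreasing rearrangement of $|Y_\xi|$ converges almost surely in $L_2$ to that of $|Y|$. Bounded convergence gives $\mathbb EH(Y_\xi)\to H(Y)$, and likewise for $Y'$. Passing to a subsequence on which $\vartheta(K_d)/d\to0$, we find $H(Y)=H(Y')$.

By homogeneity and density, $H$ is a multiple of the $L_2$ norm. Thus $\mathcal B$ is a ball centered at $0$. Testing constant functions shows that its radius is $r$.

If $X$ is bounded and $\|X\|_2=r$, it follows that $\int g(X)\le1$, while $\int g(\theta X)>1$ for $1<\theta\le2$. Letting $\theta\downarrow1$ gives $\int g(X)=1$. Apply this to functions with two values. For $0\le x<r<y$, choose $\alpha\in(0,1)$ with $(1-\alpha)x^2+\alpha y^2=r^2$. Then
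$$
(1-\alpha)g(x)+\alpha g(y)=1 .
$$
Taking $x=0$ gives $g(y)=y^2/r^2$ for every $y>r$. Substituting this back gives $g(x)=x^2/r^2$ for $0\le x<r$. Hence $g$ is quadratic. The statement about representations follows from Lemma 3.1(3). ∎
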